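# The Exchange Rate Between Active Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the data set drawn by one streaming active learner can stand in for a run of another. We give a procedure that reorders the first learner's stream so that the second learner reuses the old labels and yet behaves exactly as it would on fresh data. Both learners may be adaptive, their query probabilities may be zero, and no point need ever repeat. Let $\nu(x)$ be the expected sum, over a run, of the probabilities with which a learner would query $x$. We prove that a run of $A$ is asymptotically worth exactly $\operatorname{ess\,inf}_x \nu_A(x)/\nu_B(x)$ runs of $B$, for every pair of learners and every distribution.

## 1 Introduction

A passively labeled data set can be used to try out any number of learning algorithms. An actively labeled one is tied to the learner that drew it. A second learner, run on the same stream, soon asks for a label that is not there.

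Beygelzimer, Dasgupta and Langford (2009) introduced importance weighted active learning (IWAL), in which each label is requested with a known probability. They close by suggesting that this knowledge allows IWAL algorithms to be tested, and so tuned, on data drawn by IWAL. They give no method for doing so. Importance weights evaluate a fixed hypothesis, but each label that a learner receives changes all its later queries. This leaves a basic question. When does the log of a learner $A$ contain a run of a learner $B$, and if it does not, how many labels are missing?

Two methods from the bandit literature give partial answers. The first is rejection sampling, which turns one step of $A$ into one step of $B$ or discards it (Li et al., 2011). It needs the current step of $A$ to cover every point that the current step of $B$ might query, and it pays the worst ratio of query probabilities at every step. Dudík et al. (2012) discard less, at the price of bias. Coverage at each step is a strong demand here, since the loss-weighting version of IWAL under 0–1 loss uses only the probabilities 0 and 1.

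The second method stores logged outcomes in one queue per context and serves them on demand (Mandel et al., 2015, 2016). It needs no coverage at individual steps, but it does need contexts to repeat. In active learning they usually do not.

### Replay by reordering

We remove both restrictions. The relevant quantity is the *exposure* of a point: the sum, over all steps, of the probability with which the point would have been queried.

We attach one random number, a *height*, to each logged point. Sorted by height, the points are an exactly i.i.d. sample, and from the heights we can produce an exact run of any other learner (Theorem 1). With high probability, labels are missing only where the exposure of $B$ has nearly caught up with that of $A$ (Theorem 4). The expected number of missing labels is $\mathbf E(\nu_B-\nu_A)_+$ plus a fluctuation term, where $\nu$ is expected exposure (Theorem 5). No exact replay can avoid the first term (Theorem 9).

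Over many runs the fluctuations become negligible and the question has a complete answer. From $k$ logs of $A$ one can make $\lfloor rk\rfloor$ runs of $B$ with no new labels whenever

$$r<r^*=\operatorname*{ess\,inf}_x\ \frac{\nu_A(x)}{\nu_B(x)}$$

(Theorem 8). Above $r^*$ this is impossible, even approximately, and even for procedures that invent labels (Theorem 10). The same formula holds for contextual bandit algorithms (Theorem 13).

### Other related work

Our construction adapts the *soft local times* of Popov and Teixeira (2015), who couple random processes by raising a curve through a Poisson point process. We use that idea in reverse, to rebuild the point process from a finished log. We also add a second, descending curve, which makes the coupling an exact permutation of a finite data set. Heights play the role of the permanent random numbers that coordinate non-adaptive surveys (Brewer et al., 1972).

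Time-averaged probabilities have been used to estimate the value of a fixed policy or a treatment effect (Strehl et al., 2010; Li and Owen, 2023). Zhan et al. (2021) and Lee and Ma (2024) study such estimates from adaptive logs. Van Tulder (2012) asks whether IWAL samples can train other classifiers. None of these works simulates a second adaptive learner. Exchange rates between statistical experiments with two possible states were determined by Mu et al. (2021).

## 2 Preliminaries

Examples $(x_t,y_t)$ are drawn i.i.d. from an unknown distribution $D$ on $X\times\{-1,1\}$, where $X$ is a standard Borel space. A *learner* with horizon $T$ follows the IWAL protocol. At step $t$ it fixes a *threshold* $p_t:X\to[0,1]$, which depends measurably on a random seed and on $(x_s,Q_s,Q_sy_s)_{s<t}$. It then sees $x_t$, flips a coin $Q_t\in\{0,1\}$ with mean $p_t(x_t)$, and receives $y_t$ if $Q_t=1$.

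A *run*, or *log*, is the sequence $(p_t,x_t,Q_t,Q_ty_t)_{t\le T}$. It includes the functions $p_t$, which can be recomputed from the learner's code, seed and history. We call $A$ the *logger* and $B$ the *target*, and write $q_t$ for the target's thresholds.

The *exposure* and *expected exposure* of a point are

$$N(x)=\sum_{t=1}^T p_t(x),\qquad \nu(x)=\mathbf E\,N(x).$$

Here $x$ is fixed. We write $\mathbf E_x$ for an average over an independent draw of $x$ from $D$. Since $p_t$ is independent of $x_t$, every measurable $R\subseteq X$ satisfies

$$\mathbf E\,\#\{t: Q_t=1,\ x_t\in R\}=\mathbf E_x[\nu(x)\mathbf 1_R(x)].\tag{1}$$

Independent runs placed one after another form a single learner, and their exposures add. We give $A$ and $B$ the same horizon by appending steps with threshold zero. If $A$ is the shorter, this uses fresh unlabeled points, which we treat as free.

## 3 The Replay Skeleton

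A *pool* is a finite set of triples $(x,y,u)$ with *heights* $u\in[0,1]$. Some of its labels may be unknown to us. A random pool is *standard* if it is distributed as a set of i.i.d. draws from $D\times\mathrm{Uniform}[0,1]$.

Algorithm 1 turns a log into a pool.

> **Algorithm 1: lift (log of $A$)**
>
> 1. Independently of the log, draw $(W_1,\dots,W_{T+1})$ uniformly from the simplex $\{w\ge0:\sum_i w_i=1\}$.
> 2. Give the $t$-th example the height
> $$u_t=\begin{cases}\sum_{s\le t}W_s\,p_s(x_t)&\text{if }Q_t=1,\\[2pt] 1-\sum_{s\le t}W_s\,(1-p_s(x_t))&\text{if }Q_t=0.\end{cases}\tag{2}$$

Algorithm 2 runs a learner on a pool. A floor rises at speed $q_t(x)$ while a ceiling descends at speed $1-q_t(x)$. The first point touched is the next example, and it is queried if the floor touched it.

> **Algorithm 2: sweep ($B$, pool)**
>
> Set $a_0\equiv0$ and $b_0\equiv1$. For $t=1,2,\dots$ until the pool is empty:
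>
> 1. Obtain $q_t$ from $B$. Give each remaining point the waiting time
> $$\min\Big\{\frac{u-a_{t-1}(x)}{q_t(x)},\ \frac{b_{t-1}(x)-u}{1-q_t(x)}\Big\},$$
> where division by zero gives $\infty$.
> 2. Remove the point with the least waiting time, call that time $W_t$, and present the point as $x_t$.
> 3. Set $Q_t=1$ if the first term attained its minimum, and $Q_t=0$ otherwise. If $Q_t=1$, pass the label to $B$, *buying* it if it is unknown.
> 4. Set $a_t=a_{t-1}+W_tq_t$ and $b_t=b_{t-1}-W_t(1-q_t)$.

*Replay* means lifting the log of $A$ and sweeping $B$ on the result. It uses no knowledge of $D$ and treats $B$ as a black box that supplies thresholds. Ties have probability zero on a standard pool, and we ignore them.

### 3.1 An exactness guarantee

**Theorem 1.** *For all $D$, $A$ and $B$, the lifted pool is standard. In particular, its examples, sorted by height, are i.i.d. from $D$. The output of replay has exactly the law of a run of $B$ on a fresh stream.*

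The proof rests on the fact that the gap between floor and ceiling has the same width at every $x$.

**Lemma 2.** *Sweep a learner on a standard pool of $n$ points that is independent of its seed. Then the seed and $(x_t,y_t,Q_t)_{t\le n}$ have the same joint law as on a fresh stream. The vector $(W_1,\dots,W_n,1-\sum_tW_t)$ is independent of them and uniform on the simplex.*

**Proof.** The gap $b_t(x)-a_t(x)$ equals $\rho_t=1-\sum_{s\le t}W_s$ for every $x$. We maintain the following invariant. Given the seed and the first $t$ steps, the remaining points are independent, each has $(x,y)\sim D$, and given $(x,y)$ its height is uniform on $(a_t(x),b_t(x))$. This holds for $t=0$.

Assume it after $t-1$ steps and condition on those steps, so that $q=q_t$ is fixed. For a remaining point put

$$v=\frac{u-a_{t-1}(x)}{\rho_{t-1}},\qquad Q=\mathbf 1(v\le q(x)),\qquad \tau=\min\Big\{\frac v{q(x)},\frac{1-v}{1-q(x)}\Big\}.$$

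Its waiting time is $\rho_{t-1}\tau$, and the first term attains the minimum exactly when $Q=1$. Since $v$ is uniform given $(x,y)$, for $s\in[0,1]$ we have

$$\mathbf P[Q=1,\tau\le s\mid x,y]=s\,q(x),\qquad \mathbf P[Q=0,\tau\le s\mid x,y]=s\,(1-q(x)).$$

So $\tau$ is uniform and independent of $(x,y,Q)$, and $(x,y,Q)$ has the law of one step on a fresh stream. The point removed is chosen by the values of $\tau$ alone. Hence $(x_t,y_t,Q_t)$ has that same law. It is independent of $W_t/\rho_{t-1}$, which is the minimum of $n-t+1$ uniform variables.

Now condition also on the removed point and on this minimum being $s$. The other points stay independent, each conditioned on $\tau>s$, that is, on

$$s\,q(x)<v<1-s\,(1-q(x)).$$

This interval has length $1-s$ whatever $x$ is. So $(x,y)$ still has law $D$, and $u$ is uniform on $(a_t(x),b_t(x))$. This restores the invariant.

The conditional law of step $t$ is thus a product. The factor for $(x_t,y_t,Q_t)$ involves only the seed and the earlier examples and coins. The factor for $W_t$ involves only the earlier waiting times. The two sequences are therefore independent, and the $W_t$ are distributed as the spacings of $n$ uniform variables. ∎

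**Proof (Theorem 1).** Sweep $A$ on a standard pool. A point removed at step $t$ has height $a_t(x_t)$ if it is queried and $b_t(x_t)$ otherwise. This is formula (2). So the pool is the same function of the seed, examples, coins and waiting times as in Algorithm 1. By Lemma 2, these inputs have the same joint law in the two experiments. The lifted pool is therefore standard, and Lemma 2 applied to $B$ gives the last claim. ∎

The proof shows that we may analyze replay as if $A$ and $B$ had both been swept on one standard pool. We do so from now on.

## 4 Label Complexity

Replay is always exact. It remains to count the labels that it buys.

### 4.1 Main issues

A learner queries the points that its floor reaches. Its final floor is $\sum_tW_tp_t(x)$, and each $W_t$ is of order $1/T$, so the floor should end near $N(x)/T$. The bought points lie above the floor of $A$ and below that of $B$. We thus expect about $\mathbf E_x(N_B-N_A)_+$ of them.

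Two things need care: the weights are random, and the floors depend on the points being counted. The next lemma deals with the weights.

**Lemma 3.** *Let $W$ be uniform on the simplex with $n$ coordinates, and let $c_1,\dots,c_n\in[0,1]$ have sum $N$. Then $S=n\sum_iW_ic_i$ has mean $N$ and variance at most $N$, and*

$$\mathbf E\,e^{\lambda S}\le e^{(\lambda+\lambda^2)N}\qquad\text{for }|\lambda|\le\tfrac12.$$

*The same holds for $S'=\sum_iE_ic_i$, where the $E_i$ are i.i.d. exponential with mean 1.*

**Proof.** The variance of $S'$ is $\sum_i c_i^2\le N$, and $\mathbf Ee^{\lambda S'}=\prod_i(1-\lambda c_i)^{-1}$. The bound for $S'$ follows from $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$.

We may take $W_i=E_i/\sum_jE_j$, and this vector is independent of $\sum_jE_j$. Then $S=\mathbf E[S'\mid W]$, and Jensen's inequality transfers the bounds to $S$. ∎

### 4.2 A guarantee for a single log

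Our first bound uses the exposures actually realized in the log and in the replay.

**Theorem 4.** *Fix $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$, and let $\gamma=\ln(2T/\delta)$. For all $D$, $A$ and $B$, with probability at least $1-\delta$, replay buys no label at any point $x$ with*

$$(1+\epsilon)N_B(x)+2\gamma/\epsilon<(1-\epsilon)N_A(x).$$

**Proof.** A run of either learner determines its thresholds and all $T$ unlabeled points, and is independent of that learner's waiting times. Condition on the run, and apply Lemma 3 with $n=T+1$, $c_{T+1}=0$ and $\lambda=\pm\epsilon$. By Markov's inequality and a union bound over $2T$ events, with probability at least $1-\delta$ every point of the pool satisfies

$$(T+1)\,a^A_T(x)\ge(1-\epsilon)N_A(x)-\gamma/\epsilon,\qquad (T+1)\,a^B_T(x)\le(1+\epsilon)N_B(x)+\gamma/\epsilon.$$

A bought point was touched by the ceiling of $A$ and by the floor of $B$. So $a_T^A(x)\le b_T^A(x)\le u\le a_T^B(x)$, and the inequality in the theorem fails at that point. ∎

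For example, let $B$ query its first $n\ge4\gamma$ points and no others. The sweep takes the $n$ lowest points of the pool. Setting $\epsilon=\sqrt{\gamma/n}$ shows that, outside an event of probability $\delta$, all of them are already labeled whenever $N_A>n+8\sqrt{n\gamma}$ everywhere.

The log thus contains an unweighted i.i.d. sample of size nearly $\inf_x\sum_tp_t(x)$. One round of Costing (Zadrozny et al., 2003), the technique used with IWAL to remove weights, keeps $Tp_{\min}$ examples on average, where $p_{\min}$ is a lower bound on every $p_t(x)$.

**Example.** At each odd step, let $A$ query exactly the points of a nonempty proper subset of $X$, chosen from the history in any way. At the next step, let it query exactly the complement. Then $p_{\min}=0$, and no step of $A$ covers a step of the passive learner. But $N_A\equiv T/2$ for even $T$. With high probability, replay runs at no cost any target whose exposure stays below $T/2-O(\sqrt{T\ln T})$.

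To check the performance of a target, append $n$ steps that query everything. This adds $n$ to its exposure. By Theorem 1, these examples form a test set independent of the classifier it learned.

### 4.3 The expected number of labels

For tuning, we sweep several targets $B_1,\dots,B_n$ on the same pool and buy each missing label once. Let $M$ be the number bought. For any learner, put $\sigma(x)^2=\operatorname{Var}N(x)+\nu(x)$.

**Theorem 5.** *For all $D$, $A$ and $B_1,\dots,B_n$,*

$$\mathbf EM\le\mathbf E_x\big(\max_j\nu_{B_j}-\nu_A\big)_++\tfrac12\,\mathbf E_x\Big[\sigma_A+\sum_j\sigma_{B_j}\Big].$$

If a learner has deterministic exposure and requests $m$ labels on average, then $\mathbf E_x\sigma\le\sqrt m$ by (1).

The theorem follows from an exact identity, obtained by leaving one point out. Sweep a learner on a standard pool of only $T-1$ points. This determines $p_1,\dots,p_T$ and $W_1,\dots,W_{T-1}$. Put $W_T=1-\sum_{t<T}W_t$ and

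$$\widetilde N(x)=T\sum_{t=1}^TW_t\,p_t(x).$$

By Lemma 2, these thresholds have their true joint law, and $W$ is independent of them and uniform on the simplex. Lemma 3 then gives, for each $x$ and $|\lambda|\le\frac12$,

$$\mathbf E\widetilde N(x)=\nu(x),\qquad\operatorname{Var}\widetilde N(x)\le\sigma(x)^2,\qquad\mathbf Ee^{\lambda\widetilde N(x)}\le\mathbf Ee^{(\lambda+\lambda^2)N(x)}.\tag{3}$$

**Lemma 6.** *Suppose the learners' seeds are jointly independent of the pool. If all the functions $\widetilde N$ are computed on the same $T-1$ points, then*

$$\mathbf EM=\mathbf E_x\mathbf E\big(\max_j\widetilde N_{B_j}(x)-\widetilde N_A(x)\big)_+.$$

**Proof.** Fix a learner, its seed, and $T-1$ points of the pool. Let $a_t,b_t$ be the curves of the sweep on these points, extended to $t=T$ using $W_T$. Then $a_t$ is nondecreasing in $t$, $b_t$ is nonincreasing, and $a_T=b_T=\widetilde N/T$.

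Now add the last point $(x,y,u)$. Let $t$ be the first index with $u\notin(a_t(x),b_t(x))$. At each step $s<t$, the new point's waiting time exceeds $W_s$, so the sweep is unchanged. At step $t$ the new point is removed.

If $u<\widetilde N(x)/T$, then $u<b_t(x)$, so $u\le a_t(x)$ and the floor reaches the point first. If $u>\widetilde N(x)/T$, the ceiling does. Hence the point is queried exactly when $u<\widetilde N(x)/T$.

Its label is therefore bought exactly when

$$\widetilde N_A(x)<Tu<\max_j\widetilde N_{B_j}(x).$$

The pair $(x,u)$ is independent of these functions. Integrating over $u$ and $x$, and summing over the $T$ exchangeable points, gives the identity. ∎

**Proof (Theorem 5).** At each $x$,

$$\big(\max_j\widetilde N_{B_j}-\widetilde N_A\big)_+\le\big(\max_j\nu_{B_j}-\nu_A\big)_++\sum_j\big(\widetilde N_{B_j}-\nu_{B_j}\big)_++\big(\nu_A-\widetilde N_A\big)_+.$$

A mean-zero variable $Z$ has $\mathbf EZ_+=\frac12\mathbf E|Z|\le\frac12\sqrt{\operatorname{Var}Z}$. Apply (3) and Lemma 6. ∎

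### 4.4 The exchange rate

Fix learners $A$ and $B$ with horizons at most $T_0$. Consider any procedure that receives $k$ independent logs of $A$ and unlimited unlabeled data, but buys no labels. It either fails or outputs $\lfloor rk\rfloor$ purported runs of $B$.

**Definition 7.** The *distortion* of the procedure under a distribution is

$$\sup_F\ \big(\mathbf P[\text{output}\in F]-\mathbf P[\text{true independent runs}\in F]\big),$$

where $F$ ranges over measurable sets of tuples of runs. A rate $r>0$ is *achievable at $D$* if there are procedures for $k=1,2,\dots$ whose distortion tends to zero uniformly over all distributions, and whose failure probability under $D$ tends to zero.

With expected exposures computed under $D$, define

$$r^*=\sup\{r\ge0:\ r\,\nu_B(x)\le\nu_A(x)\text{ for almost every }x\}.$$

**Theorem 8.** *Let $M_k$ be the number of labels bought when $\lfloor rk\rfloor$ independent runs of $B$ are replayed from $k$ independent logs of $A$. For every $r>0$,*

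$$\mathbf EM_k/k\ \to\ \mathbf E_x(r\nu_B-\nu_A)_+.$$

*If $r<r^*$, then $\mathbf EM_k\to0$, and $r$ is achievable at $D$ with distortion exactly zero.*

**Proof.** Concatenate the logs into one learner $A'$ and the target runs into one learner $B'$. A single run has $N\le T_0$, so $\operatorname{Var}N\le T_0\nu$. Hence $\sigma_{A'}$ and $\sigma_{B'}$ are $O(\sqrt k)$, uniformly in $x$. Theorem 5 bounds the limit from above. Lemma 6 and Jensen's inequality bound it from below.

Now let $r<r^*$. Choose $\epsilon\in(0,1)$ with $r(1+\epsilon)/(1-\epsilon)<r^*$, and put $g=k\nu_A/(1+\epsilon)$. Almost everywhere,

$$\nu_{A'}=(1+\epsilon)g,\qquad \nu_{B'}\le(1-\epsilon)g.$$

Fix such a point $x$. For $|\lambda|\le1/(2T_0)$, put $\kappa=\lambda+\lambda^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a single run satisfies

$$\mathbf Ee^{\kappa N}\le e^{(\kappa+\kappa^2T_0)\nu}\le e^{(\lambda+4T_0\lambda^2)\nu}.$$

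By independence and (3), both $A'$ and $B'$ satisfy $\mathbf Ee^{\lambda\widetilde N}\le e^{(\lambda+4T_0\lambda^2)\nu}$. Take $\lambda=\epsilon/(16T_0)$ and use this bound at $\pm\lambda$:

$$\mathbf Ee^{\lambda(\widetilde N_{B'}-g)}\le e^{\lambda g[(1+\epsilon/4)(1-\epsilon)-1]}\le e^{-\lambda\epsilon g/2},$$

$$\mathbf Ee^{\lambda(g-\widetilde N_{A'})}\le e^{\lambda g[1-(1-\epsilon/4)(1+\epsilon)]}\le e^{-\lambda\epsilon g/2}.$$

The quantity $(\widetilde N_{B'}-\widetilde N_{A'})_+$ is at most $(\widetilde N_{B'}-g)_++(g-\widetilde N_{A'})_+$, and also at most $\widetilde N_{B'}$. Using $z_+\le e^{\lambda z}/(e\lambda)$ and Lemma 6,

$$\mathbf EM_k\le\mathbf E_x\min\Big\{g(x),\ \frac{12T_0}{\epsilon}\exp\Big(-\frac{\epsilon^2g(x)}{32T_0}\Big)\Big\}.$$

The integrand is bounded. It is zero where $\nu_A(x)=0$, and it tends to zero elsewhere. So $\mathbf EM_k\to0$ by dominated convergence.

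Finally, let replay fail at the first missing label. This has probability at most $\mathbf EM_k$. When it does not fail, its output is that of the exact replay, so its distortion is zero under every distribution. ∎

To compare with rejection sampling, suppose that the logger always uses the same threshold $p$. The numbers of log entries consumed per run of $B$ are then

$$\text{at least }\ \sum_t\mathbf E\,\operatorname*{ess\,sup}_x\frac{q_t(x)}{p(x)}\ \text{ for rejection sampling},\qquad\text{asymptotically }\ \operatorname*{ess\,sup}_x\sum_t\mathbf E\,\frac{q_t(x)}{p(x)}\ \text{ for replay}.$$

For instance, let $x$ be uniform on a circle, let $p\equiv\beta$, and let $B$ query a uniformly placed arc of mass $\beta$ at each of $T$ steps. The two costs are $T/\beta$ and $T$.

## 5 Lower bounds

Call a procedure an *exact replay* if it has two properties. Its output for each target has the law of a true run. The labeled examples in each such run are distinct items, each copied from the log or bought.

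**Theorem 9.** *For all $D$, $A$ and $B_1,\dots,B_n$, every exact replay buys at least $\mathbf E_x(\max_j\nu_{B_j}-\nu_A)_+$ labels in expectation.*

**Proof.** Partition $\{x:\max_j\nu_{B_j}(x)>\nu_A(x)\}$ into sets $R_j$ on which $B_j$ attains the maximum. The number of labels bought in $R_j$ is at least the number that $B_j$ uses there, minus the number logged there. Take expectations using (1), and sum over $j$. ∎

So the limit in Theorem 8 is optimal. The fluctuation term in Theorem 5 cannot be dropped either. Let $A$ query with probability $\frac12$ throughout, and let $B$ query exactly the first $T/2$ points. The exposures are equal, and Theorem 5 gives $\mathbf EM\le\sqrt{T/2}$. Any exact replay buys, on average, at least

$$\mathbf E\big(T/2-\mathrm{Binomial}(T,\tfrac12)\big)_+\sim\sqrt{T/(8\pi)}.$$

Counting says nothing about a procedure that fits a model to the logs and invents labels. To rule this out we use Le Cam's method of comparing nearby distributions.

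**Theorem 10.** *For all $D$, $A$ and $B$, no rate $r>r^*$ is achievable at $D$. This holds even if the procedure knows both learners and the marginal of $D$.*

**Proof.** Suppose that $r>r^*$ is achievable. The total variation distance between the output and the true runs equals the failure probability plus the distortion. Under $D$ it therefore tends to zero.

Let $\bar y(x)=\mathbf E[y\mid x]$. The set $\{r\nu_B>\nu_A\}$ has positive mass. So it contains a set $R$ of positive mass on which either $|\bar y|<1$ throughout or $|\bar y|=1$ throughout. In each case we perturb the labels on $R$ and leave the marginal unchanged.

*Case 1: $|\bar y|<1$ on $R$.* Put $s(x,y)=\mathbf 1_R(x)(y-\bar y(x))$ and $\theta=k^{-1/2}$. For large $k$, let $D_k$ have density $1+\theta s$ with respect to $D$. One run of either learner has likelihood ratio

$$\Lambda=\prod_t\big(1+\theta Q_ts(x_t,y_t)\big)=1+\theta S_1+\theta^2S_2+O(\theta^3),$$

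where $S_1,S_2$ are bounded and the remainder is uniform. Since $\mathbf E\Lambda=1$ for all small $\theta$, both $S_1$ and $S_2$ have mean zero under $D$.

The terms of $S_1=\sum_tQ_ts(x_t,y_t)$ are martingale differences, so

$$I:=\mathbf ES_1^2=\mathbf E_x\big[\nu\,\mathbf 1_R\,(1-\bar y^2)\big].$$

By the choice of $R$, we have $rI_B>I_A$.

Now $\ln\Lambda=\theta S_1+\theta^2(S_2-S_1^2/2)+O(\theta^3)$. By the central limit theorem and the law of large numbers, the log likelihood ratio of the $k$ logs converges in law under $D$ to $Z\sim\mathcal N(-I_A/2,I_A)$. The total variation distance between their laws under $D$ and $D_k$ therefore tends to

$$\mathbf E(1-e^Z)_+=2\Phi(\sqrt{I_A}/2)-1,$$

where $\Phi$ is the standard normal distribution function. For $\lfloor rk\rfloor$ true runs of $B$ the limit is $2\Phi(\sqrt{rI_B}/2)-1$, which is strictly larger.

The likelihood ratio of the logs has second moment $(1+O(1/k))^k=O(1)$. By Cauchy–Schwarz, the failure probability also tends to zero under $D_k$. So the output is within $o(1)$ of the true runs under both distributions. The procedure would then increase total variation distance, which is impossible.

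*Case 2: $|\bar y|=1$ on $R$.* Let $D_k$ flip each label in $R$ with probability $1/k$, and put $I=\mathbf E_x[\nu\mathbf 1_R]$. Again $rI_B>I_A$. Let $F$ be the set of tuples of runs in which every revealed label in $R$ equals $\bar y(x)$. Under $D$, the output lies in $F$ with probability tending to 1.

Logs that reveal $n$ labels in $R$, none of them flipped, have likelihood ratio $(1-1/k)^n$. Under $D$, we have $n/k\to I_A$ by (1) and the law of large numbers. Hence, under $D_k$, the output lies in $F$ with probability at least $e^{-I_A}-o(1)$.

By the same computation, true runs of $B$ under $D_k$ lie in $F$ with probability $e^{-rI_B}+o(1)$. So the distortion under $D_k$ does not tend to zero. ∎

Algorithm 1 evaluates earlier thresholds at the current point. An IWAL data set records only the number $p_t(x_t)$, and in general this is not enough.

**Observation 11.** *Fix $T$ and a procedure that sees only $(x_t,p_t(x_t),Q_t,Q_ty_t)_{t\le T}$ and outputs one label. For some $D$ and some logger with $\nu\ge T/3$ everywhere, the law of this label is at distance at least $1/7$ from the law of $y$.*

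**Proof.** Let $x$ be uniform on $\{1,\dots,n\}$. Fix the label of each point independently, positive with probability $\theta\in\{\frac13,\frac23\}$. At each step the logger sets $p_t(x)\in\{0,1\}$ using independent coins. It chooses 1 with probability $\frac23$ at points that carry the less likely label, and with probability $\frac13$ at the others.

Suppose that no point repeats. For either value of $\theta$, each step independently shows a positive label with probability $\frac29$, a negative label with probability $\frac29$, and otherwise no label. Also $p_t(x_t)=Q_t$.

As $n\to\infty$, the two laws of the output therefore merge, while the fraction of positive points tends to $\frac13$ in one case and $\frac23$ in the other. Some labeling gives error at least $\frac16-o(1)$. ∎

## 6 Implementing replay

The logger can draw the weights in advance and store one height with each point. Nothing else about it is then needed. As stated, however, each algorithm evaluates thresholds $O(T^2)$ times.

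### 6.1 Splitting the stream into decks

Assign each step independently and uniformly to one of $J$ *decks*. Lift each deck separately, summing in (2) only over its own steps. Let the target take its step $t$ from the deck that contains step $t$, with a separate floor and ceiling for each deck.

**Theorem 12.** *Replay with $J$ decks is exact, and makes $O(T+T^2/J)$ threshold evaluations per learner in expectation. It satisfies Theorem 5 with $\sigma^2=\operatorname{Var}N+2J\nu$.*

**Proof.** Condition on the assignment. Restricted to the steps of one deck, a learner is again a learner, whose seed includes the data and coins of the other decks. By Lemma 2 we may replace the streams by independent standard pools, one deck at a time. Each replacement preserves the joint law of the run and the earlier waiting times, and adds independent uniform spacings. As in Theorem 1, the lifted decks are therefore independent standard pools, and the replay is exact.

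A deck of size $n$ needs $O(n^2)$ evaluations. The expected sum of the squared deck sizes is at most $T+T^2/J$.

Lemma 6 applies to each deck, since it allows the learners to share parts of their seeds. Now average over the assignment. Given the run, the exposure of $x$ within one deck has mean $N/J$ and variance at most $N/J$. So that deck's $\widetilde N$ has mean $\nu/J$ and variance at most $\operatorname{Var}N/J^2+2\nu/J$. Repeat the proof of Theorem 5 in each deck and sum. ∎

Suppose that $A$ and $B$ each request at most $m$ labels on average. With $J=\lceil\epsilon^2m\rceil$, the bound grows by $O(\epsilon m+\sqrt m)$ labels, and each step costs $O(1+T/(\epsilon^2m))$ evaluations on average. For fixed $\epsilon$, the total is linear in $T$ when a constant fraction of the stream is labeled.

### 6.2 More than two actions

A contextual bandit algorithm sees $x_t$, chooses one of $K$ actions $\alpha$ with probability $\pi_t(\alpha\mid x_t)$, and observes a binary reward. Let $\nu(x,\alpha)=\mathbf E\sum_t\pi_t(\alpha\mid x)$. Define achievability as before, with fresh contexts free. Here the output is no longer a permutation of the log, and we use soft local times directly.

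**Theorem 13.** *Let $r^*$ be the supremum of those $r$ for which $r\nu_B(x,\alpha)\le\nu_A(x,\alpha)$ for all $\alpha$ and almost all $x$. Every rate below $r^*$ is achievable with distortion zero, and no rate above $r^*$ is achievable.*

**Lemma 14** (Popov and Teixeira, 2015, Proposition 4.1). *Let $\{(z_i,u_i)\}$ be a Poisson process with intensity $\mu\times\mathrm{Lebesgue}$ and heights in $(0,\infty)$. Let $f\ge0$ satisfy $\int f\,d\mu=1$. Then $E=\min_iu_i/f(z_i)$ is almost surely attained at a unique point $z$. The variables $E$ and $z$ are independent, $E$ is exponential with mean 1, and $z$ has law $f\,d\mu$. The other points, moved to $(z_i,u_i-Ef(z_i))$, form a Poisson process with the same intensity, independent of $(E,z)$.*

**Proof (Theorem 13).** Take $z=(x,\alpha,y)$. Let $\mu$ combine the law of $x$, counting measure on actions, and the law of the reward given $(x,\alpha)$. Applying Lemma 14 with $f=\pi_t$ at each step produces an exact run, together with i.i.d. exponentials $E_t$ independent of that run.

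The point taken at step $t$ had original height $\sum_{s\le t}E_s\pi_s(\alpha_t\mid x_t)$. The points never taken form an independent Poisson process, raised by $\widetilde N(x,\alpha)=\sum_tE_t\pi_t(\alpha\mid x)$.

We can therefore rebuild the process from a real log. Give the logged points these heights, using fresh exponentials. Fill the region above $\widetilde N_A$ using fresh contexts, leaving their rewards unobserved. Run $B$ on the result, and fail if it takes an unobserved point. The distortion is zero.

An added point is taken by a learner exactly when its height is below the value of $\widetilde N$ computed without it. The Mecke formula for Poisson processes then shows that the expected number of points taken by $B$ but not by $A$ is

$$\sum_\alpha\mathbf E_x\mathbf E\big(\widetilde N_B(x,\alpha)-\widetilde N_A(x,\alpha)\big)_+.$$

By the second part of Lemma 3, the bounds (3) hold for each action. The proof of Theorem 8 now applies term by term. For the converse, pick an action with $r\nu_B>\nu_A$ on a set of positive mass, and perturb its rewards as in Theorem 10. ∎

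## 7 Conclusion

Data drawn by one IWAL algorithm can be used to test another, provided the earlier thresholds can be evaluated or the heights are stored. Over many runs, the value of the data for this purpose is determined by expected exposure alone. The cheapest expected exposure from which each of several candidates can be replayed at rate one is the pointwise maximum of their own.

One gap remains. For a single log whose exposure varies greatly from run to run, Theorem 4 still applies, but the bounds of Theorems 5 and 9 need not meet. We do not know the optimal cost in that case.

## References

A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. *ICML*, 2009. arXiv:0812.4952.

K. Brewer, L. Early and S. Joyce. Selecting several samples from a single population. *Australian Journal of Statistics*, 1972.

M. Dudík, D. Erhan, J. Langford and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*, 2012.

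J. Lee and C. Ma. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.

H. Li and A. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.

T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.

S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 2015.

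A. Strehl, J. Langford, L. Li and S. Kakade. Learning from logged implicit exploration data. *NIPS*, 2010.

G. van Tulder. *Sample reusability in importance-weighted active learning*. Master's thesis, TU Delft, 2012.

B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

R. Zhan, V. Hadad, D. Hirshberg and S. Athey. Off-policy evaluation via adaptive weighting with data from contextual bandits. *KDD*, 2021.
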